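# Securitization of Financial Assets: The Exact Integrality Gap under Italian Amortization and Frequent Settlement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Asset-Backed Securitization (ABS), amortizing assets are handed over at a sequence of settlement dates so that their outstanding principal follows that of a loan as closely as possible from below. For constant principal installments (Italian amortization), Mansini and Pferschy obtained the approximation factor 1/2 by comparison with the LP-relaxation.

We determine how far such a guarantee can be raised when settlement dates are frequent. Assume that no asset is larger than the loan and that none runs for more than a fraction $\lambda<1$ of its duration. As the settlement period becomes small relative to the asset durations, the worst ratio between the integer and the LP optimum tends to an explicit value $\rho(\lambda)$. This value decreases strictly from $(3+\sqrt{253})/24=0.7877\ldots$ to $1/2$.

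For every $\lambda$, a worst case consists of four identical assets. The matching guarantee, for any number of assets with different sizes and durations, is reached by an $O(m\log m)$ algorithm which orders groups of assets by installment rather than by duration.

**Keywords:** asset-backed securitization, integrality gap, approximation algorithm, knapsack problem

## 1. Introducing ABS and the limits of its linear relaxation

A bank which securitizes lease or mortgage contracts receives a long term loan and covers it by handing over contracts. Their total outstanding principal may never exceed that of the loan. When the contracts amortize faster than the loan, room for further contracts opens up over time. The bank has to decide which contracts to hand over, and when, so that little of this room is wasted.

Selection at a single date was modelled as a multidimensional knapsack problem by Mansini and Speranza [8]. Mansini and Pferschy [6] introduced the model (ABS) with many settlement dates and studied it under *Italian amortization*, where all outstanding principals decrease linearly. They solve the LP-relaxation by taking the assets in decreasing order of duration, and by comparison with this solution they obtain the factor 1/2 for two of their four heuristics. Lagrangian heuristics for two dates followed in [7].

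If all assets have the same duration, (ABS) is a special *incremental knapsack problem*. The natural relaxation of that problem has an unbounded integrality gap in general (Bienstock, Sethuraman and Ye [2]). Rounding gives the factor 1/2 if every item fits from the start (Della Croce, Pferschy and Scatamacchia [3]). Approximation schemes for the incremental knapsack problem are also known [1, 5], but they do not tell how good the natural relaxation is.

In (ABS) there are two simple obstacles to certifying more than one half of the LP value. Take two assets, each slightly larger than half the loan. If they run as long as the loan, they never fit together. If they expire at the second settlement date, there is no opportunity to use both. The first obstacle disappears when the assets are shorter than the loan, and the second when settlement is frequent. It is natural to ask what remains of the gap once both are removed.

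We answer this question. Suppose that no asset is larger than the loan and that none runs for more than a fraction $\lambda<1$ of its duration. In the limit of frequent settlement, the worst ratio between the integer and the LP optimum is

$$
\rho(\lambda):=\min_{1/2\le c\le 1}\ \frac{c+c\,(1-\lambda)^2\sum_{j=2}^{4}(jc-\lambda)^{-2}}{2-\lambda-(1-\lambda)^2/(4c-\lambda)}. \tag{1}
$$

The quotient in (1) is the ratio for four identical assets, each of size $c$ relative to the loan. The main work is to show that no other instance is worse. Passing to a small family of instances with the same worst gap is a familiar technique (see e.g. [4]). Here it leaves at most four assets of arbitrary sizes and durations, and we compare these with identical assets by removing one asset at a time. To our knowledge, no guarantee above one half of the LP value has been published under these assumptions. The result concerns the relaxation and is not a statement about computational hardness.

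Section 2 defines the model and its continuous version. Section 3 contains the algorithm, its analysis and the matching example. Section 4 evaluates $\rho$ and shows that three heuristics of [6] do not reach it.

## 2. Formal problem definition

We follow [6]. The settlement dates are $t_j=jr$ for $j=0,\dots,T$, where $r$ is a positive integer. The loan has duration $n=r(T+1)$ and outstanding principal $C(1-t/n)$. Each of the $m$ assets $i\in S$ has an initial principal $C_i$, an integer duration $n_i$ and the outstanding principal $W_i(t)=C_i(1-t/n_i)^+$. As in the analysis of [6], we assume $0<C_i\le C$. Selecting $i$ at $t_j$ gives the profit $p_{ij}=\sum_{t=t_j}^{n}W_i(t)$. The model is

$$
\text{(ABS)}\qquad
\begin{aligned}
v:=\max\ &\sum_{i\in S}\sum_{j=0}^T p_{ij}x_{ij}\\
&\sum_{j=0}^T x_{ij}\le 1 && i\in S,\\
&\sum_{i\in S}W_i(t_j)\sum_{k=0}^{j}x_{ik}\le C(1-t_j/n) && j=0,\dots,T,\\
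&x_{ij}\in\{0,1\}.
\end{aligned}
$$

Let $v^{LP}$ be the optimal value for $x_{ij}\in[0,1]$. For $0<\lambda<1$ and $0<\kappa\le1$, let $\gamma(\lambda,\kappa)$ be the infimum of $v/v^{LP}$ over all instances with

$$
C_i\le C\quad\text{and}\quad r/\kappa\le n_i\le\lambda n\qquad\text{for all } i\in S. \tag{2}
$$

Most of the analysis takes place in a *continuous version*, where an asset may start at any time. We scale money and time so that the loan has outstanding principal $1-t$ on $[0,1]$. Asset $i$ then has size $c_i=C_i/C\le1$, duration $d_i=n_i/n<1$ and *installment* $b_i=c_i/d_i$. With $e_i:=b_i-c_i$, its outstanding principal is

$$
w_i(t)=(c_i-b_it)^+=\bigl(b_i(1-t)-e_i\bigr)^+ .
$$

A set $P$ of assets is called a *pool*. We write $c(P)$, $b(P)$, $e(P)$ and $w_P$ for sums over $P$, and $P-i$ for $P\setminus\{i\}$.

A schedule with starting times $s_i$ is feasible if, at each time $t$, the assets already started have total principal at most $1-t$. Its *value* is twice the covered area, namely $2\sum_i\int_{s_i}^1w_i$. For a feasible schedule of $P$ this is at most

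$$
L(P):=2\int_0^1\min\{1-t,\,w_P(t)\}\,dt,
$$

which takes the place of the LP value.

The quotient $w_i(t)/(1-t)$ is strictly decreasing until it vanishes. Hence $w_P(t)\le1-t$ holds precisely from some time $t(P)\ge0$ on. We put $z(P):=1-t(P)$. Every order $i_1,i_2,\dots$ of $P$ gives a feasible schedule, in which $i_k$ starts at $t(\{i_1,\dots,i_k\})$. Let $V(P)$ be the largest value of such a schedule.

We call $P$ *reduced* if $|P|\ge2$, if $c_i+c_j>1$ for any two of its assets, and if $d_i>t(P)$ for all $i\in P$. Subsets with at least two assets inherit this property. For a reduced pool, $w_P$ is linear up to $t(P)$ and meets the loan there, so that

$$
z(P)=\frac{e(P)}{b(P)-1}. \tag{3}
$$

**Lemma 1.** *Let $P$ be reduced, $|P|\ge3$ and $i\in P$. Put $a_i:=w_i(t(P))>0$ and $u_i:=b(P-i)-1>0$. Appending $i$ to an order of $P-i$ increases the value by $a_i^2/b_i$, and*

$$
z(P-i)=z(P)+\frac{a_i}{u_i},\qquad L(P)=L(P-i)+\frac{a_i^2}{b_i}+\frac{a_i^2}{u_i}.
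$$

**Proof:** After $t(P)$, asset $i$ covers a triangle of height $a_i$ and width $a_i/b_i$. Between $t(P-i)$ and $t(P)$, the gap $1-t-w_{P-i}(t)$ grows with slope $u_i$ from $0$ to $a_i$ and forms a second triangle. The schedule gains the first triangle, while $L$ gains both. □

## 3. Worst-case analysis for (ABS)

### 3.1. Pools of identical assets

Consider $k\ge2$ copies of an asset with size $c\in[1/2,1]$, duration $d\in(0,1)$ and installment $b=c/d$. Put

$$
\varepsilon:=1-d,\qquad y_j:=\frac{\varepsilon}{jc-d}.
$$

The first copy can start at time $0$. For $j\ge2$, the $j$-th copy can start at time $d(1-y_j)$ and no earlier. Its principal is then $cy_j=e/(jb-1)$, where $e=b\varepsilon$. The whole pool has $z=\varepsilon+dy_k$ and $L=1-z^2+zdy_k=1-z\varepsilon$. Thus the best value of any schedule and the bound $L$ are

$$
\begin{aligned}
V_k&=cd\Bigl(1+\sum_{j=2}^k y_j^2\Bigr)=bd^2+b\varepsilon^2\sum_{j=2}^k\frac1{(jb-1)^2},\\
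L_k&=d\bigl(1+\varepsilon(1-y_k)\bigr)=1-\frac{kb\,\varepsilon^2}{kb-1}.
\end{aligned}\tag{4}
$$

Let $R_k(c,d):=V_k/L_k$. Then $\rho(\lambda)=\min_cR_4(c,\lambda)$.

**Lemma 2.** *For $1/2\le c\le1$ and $0<d<1$,*

$$
R_2\ge R_3\ge R_4\ge\frac{3c-d}{4c-d}>\frac12 .
$$

**Proof:** The last inequality says $2c>d$. For the others we may assume $c>1/2$ by continuity. By Lemma 1, for $k=3,4$ the ratio $R_k$ is a convex combination, with positive weights, of $R_{k-1}$ and

$$
\pi_k:=\frac{(k-1)b-1}{kb-1}.
$$

Since $\pi_3<\pi_4=(3c-d)/(4c-d)$, it suffices to show $R_3\ge\pi_4$. By (4),

$$
V_3-\pi_4L_3=b(d^2+M\varepsilon^2)-\pi_4,\qquad M:=\frac1{(2b-1)^2}+\frac1{(3b-1)^2}+\frac3{4b-1}.
$$

From $d+\varepsilon=1$ we get $d^2+M\varepsilon^2\ge M/(1+M)$. So it is enough that $M(b-\pi_4)\ge\pi_4$, that is, $M(2b-1)^2\ge3b-1$. With $u=2b-1$ this reads

$$
\frac12+\Bigl(\frac{2u}{3u+1}\Bigr)^2\ge\frac{3u}{4u+2}.
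$$

For $u\le1$ the right-hand side is at most $1/2$. For $u\ge1$ the two sides are separated by $3/4$. □

**Lemma 3.** *The function $\rho$ is continuous and strictly decreasing on $[0,1)$. For $0<\lambda<1$,*

$$
\frac12<\rho(\lambda)\le\frac{4-2\lambda}{5-2\lambda}.
$$

**Proof:** Continuity follows from (1), and the lower bound from Lemma 2. All sums below run over $j=2,3,4$. By (4), the inequality $R_4\le c$ is equivalent to

$$
\sum y_j^2\le\varepsilon(1-y_4). \tag{5}
$$

*Monotonicity.* Fix $d\in(0,1)$ and let $c$ minimize $R_4(c,d)$. We claim that $c<R_4$. Otherwise (5) holds, and Lemma 2 gives $c\ge(3c-d)/(4c-d)>1/2$. With $\zeta:=2c-1>0$ this means $2\zeta^2\ge\varepsilon(1-\zeta)$. Hence

$$
1+y_4-2y_2=\frac{\zeta+2\zeta^2-\varepsilon}{(\zeta+\varepsilon)(1+2\zeta+\varepsilon)}>0 .
$$

We have $c\,\partial y_j/\partial c=-y_j(1+dy_j/\varepsilon)$. Using $R_4\le c$ first, and then (5) together with $y_j\le y_2$, we obtain

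$$
\begin{aligned}
\frac{L_4}{d}\,\frac{\partial R_4}{\partial c}
&\ge 1-\sum y_j^2-\frac{2d}{\varepsilon}\sum y_j^3-\varepsilon y_4-dy_4^2\\
&\ge d(1-y_4)(1+y_4-2y_2)>0 .
\end{aligned}
$$

Since $c>1/2$, this contradicts minimality and proves the claim.

Now increase $d$ and keep $b$ fixed. By (4), $V_4/\varepsilon^2$ and $L_4/\varepsilon^2$ differ by constants from $b(1/\varepsilon-1)^2$ and $1/\varepsilon^2$, respectively. The quotient of their derivatives is $bd=c<R_4\le1$. Therefore a small increase of $d$ lowers $R_4$ and keeps $c$ in $[1/2,1]$. It follows that on any compact subinterval of $(0,1)$ the minimum of $\rho$ is attained only at the right endpoint. By continuity, $\rho$ is strictly decreasing on $[0,1)$.

*Upper bound.* We verify (5) for $d=\lambda$ and

$$
c=\frac{4-2\lambda}{5-2\lambda}=\frac{2+2\varepsilon}{3+2\varepsilon}.
$$

Concavity in $\varepsilon$ gives $c\ge(10+2\varepsilon)/15$. Thus

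$$
(3c-d)^2\ge\Bigl(1+\frac{7\varepsilon}5\Bigr)^2\ge\frac{28\varepsilon}5,\qquad
(4c-d)^2\ge\Bigl(\frac53+\frac{23\varepsilon}{15}\Bigr)^2\ge10\varepsilon,
$$

so that $(y_3^2+y_4^2)/\varepsilon\le2/7$. It remains to show $y_2^2/\varepsilon+y_4\le5/7$.

For $j=2,4$ we have $y_j=\varepsilon(3+2\varepsilon)/Q_j$, where $Q_2=1+5\varepsilon+2\varepsilon^2$ and $Q_4=5+9\varepsilon+2\varepsilon^2$. Expanding gives

$$
\begin{aligned}
Q_2^2Q_4\bigl(5-7y_2^2/\varepsilon-7y_4\bigr)
&=25-41\varepsilon-26\varepsilon^2+134\varepsilon^3+44\varepsilon^4-40\varepsilon^5-16\varepsilon^6\\
&\ge25-41\varepsilon-26\varepsilon^2+122\varepsilon^3 .
\end{aligned}
$$

For $\varepsilon\le2/5$ the first three terms have a positive sum. For $\varepsilon\ge2/5$ the expression is at least $25-41\varepsilon+22\varepsilon^2$, which has no real zero and is therefore positive. □

### 3.2. An installment based heuristic

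Algorithm ABS-Inst, given in figure 1, merges the assets into a reduced pool of blocks and sorts these by installment. It does not need to know $\lambda$. We find $t(S)$ by sorting the durations, and in Step 2 we always try the two smallest blocks. This takes $O(m\log m)$ arithmetic operations.

> **Algorithm ABS-Inst:**
>
> 1. If $c(S)\le1$, start all assets at time $0$ and stop. Otherwise discard every asset with $d_i\le t(S)$.
> 2. Regard each remaining asset as a block. While two blocks have $c_i+c_j\le1$, replace them by one block with size $c_i+c_j$ and installment $b_i+b_j$.
> 3. Sort the blocks by nonincreasing installment. Rearrange the first four (all of them, if there are fewer) into an order of largest value.
> 4. Compute the schedule of this order and start every asset together with its block.

*Figure 1.* Installment based algorithm for the continuous version.

For the rest of Section 3 we fix $\lambda\in(0,1)$, and all assets satisfy $c_i\le1$ and $d_i\le\lambda$. Write $\rho=\rho(\lambda)$, $\alpha:=(1-\rho)/\rho$ and $\delta:=\rho-1/2$. Lemma 3 gives

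$$
\frac14\le\frac1{4-2\lambda}\le\alpha<1,\qquad 0<\delta\le\frac3{10}. \tag{6}
$$

Define the *surplus* of a pool by $D(P):=V(P)/\rho-L(P)$. In the situation of Lemma 1,

$$
D(P)\ge D(P-i)+a_i^2\Bigl(\frac{\alpha}{b_i}-\frac1{u_i}\Bigr). \tag{7}
$$

The last term can be negative, so it is not enough to know that small pools have a nonnegative surplus. We will show that they can also pay for further copies of their own mean asset. For $k=3,4$ and $\beta>1/2$ let

$$
q_k(\beta):=\frac1{(k-1)\beta-1}-\frac\alpha\beta,\qquad g_k(\beta):=\frac{q_k(\beta)^+}{(k\beta-1)^2}.
$$

The means of $b_i$ and $e_i$ over the pool $P$ under consideration are denoted by $\bar b$ and $\bar e$. In a reduced pool, $\bar b>1/2$.

**Lemma 4.** *Every reduced pool $P$ of two assets satisfies*

$$
D(P)\ge\bar e^{\,2}\bigl(g_3(\bar b)+g_4(\bar b)\bigr).
$$

*If $u:=b(P)-1\le\delta/2$, then also $D(P)\ge(u+1/20)\,z(P)^2$.*

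**Proof:** Let $\bar P$ consist of two copies of the asset with the mean size and the mean installment of $P$. Its duration $d$ lies between the two given durations. We have $w_P=w_{\bar P}$ up to $t(P)=t(\bar P)$, and $w_P\ge w_{\bar P}$ afterwards. Hence $L(P)=L(\bar P)+\Delta$ for some $\Delta\ge0$, and the two orders of $P$ have average value $V(\bar P)+\Delta$. This gives $D(P)\ge D(\bar P)$.

By Lemmas 2 and 3, the pools of two, three and four copies of the mean asset all have nonnegative surplus. By Lemma 1, the $k$-th copy lowers the surplus by exactly $\bar e^{\,2}q_k(\bar b)/(k\bar b-1)^2$ for $k=3,4$. Since $q_3>q_4$, the first claim follows.

For the second claim put $z=z(P)=(1+u)(1-d)/u$. Formula (4) yields

$$
\rho D(\bar P)=z^2\,\frac{1+2\rho u}{2(1+u)}-\Bigl(\rho-\frac{1+u}2\,d^2\Bigr). \tag{8}
$$

Compare $\bar P$ with two identical assets of the same duration $d$ and installment $(1+\delta)/2$. Their size lies in $(1/2,1]$, so their surplus is nonnegative. It is given by (8) with $u$ replaced by $\delta$ and $z$ replaced by

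$$
z_1=\frac{(1+\delta)(1-d)}{\delta}\le\frac{1+\delta}{2+\delta}\,z .
$$

Using $d\le1$ and (6), we conclude that

$$
\rho-\frac{d^2}2\le2\Bigl(\rho-\frac{1+\delta}2d^2\Bigr)\le z_1^2\,\frac{1+2\rho\delta}{1+\delta}\le z^2\,\frac{1+2\rho\delta}{4}\le0.37\,z^2 .
$$

As $u\le0.15$, we have $1/(2(1+u))>0.43$. Now (8) and $\rho\le0.8$ give

$$
D(\bar P)\ge z^2\Bigl(0.075+\frac u{1+u}\Bigr)\ge z^2\bigl(0.075+u-u^2\bigr)\ge z^2\Bigl(u+\frac1{20}\Bigr).\qquad\square
$$

The next two lemmas use common notation. Let $P$ be a reduced pool of $k\in\{3,4\}$ assets. Let $\beta_i$ and $e_i'$ be the means of $b$ and $e$ over $P-i$, and put

$$
u(\beta):=(k-1)\beta-1,\qquad\theta(\beta):=\frac{ku(\beta)}{ku(\beta)+1},\qquad\xi_i:=\frac{z(P)}{ka_i}-1 .
$$

Thus $u_i=u(\beta_i)$. The $a_i$ sum to $z(P)$, so the inequality between arithmetic and harmonic mean gives

$$
\sum_{i\in P}\xi_i\ge0. \tag{9}
$$

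By (3) and Lemma 1, $(k-1)e_i'=u_iz(P)+a_i$ and $k\bar e=(k\bar b-1)z(P)$. Since $ku_i+1=(k-1)(k\beta_i-1)$, these identities can be written as

$$
e_i'=a_i(k\beta_i-1)\bigl(1+\theta(\beta_i)\xi_i\bigr),\qquad \bar e=a_i(k\bar b-1)(1+\xi_i). \tag{10}
$$

**Lemma 5.** *Let $P$ be a reduced pool of $k\in\{3,4\}$ assets. If $D(P-i)\ge (e_i')^2g_k(\beta_i)$ for every $i\in P$, then $D(P)\ge0$.*

**Proof:** Suppose that $D(P)<0$. By (7), $\alpha/b_i<1/u_i$ for every $i$. Let $j$ have the smallest installment. Then $\beta_j$ is the largest of the $\beta_i$, and $\beta_j\ge\bar b\ge b_j$. In particular $q_k(\beta_j)>0$.

The function $u(\beta)q_k(\beta)=1-\alpha(k-1)+\alpha/\beta$ is decreasing. Hence

$$
\Gamma:=\theta q_k=\frac{k\,uq_k}{ku+1}
$$

is positive and decreasing on $(1/2,\beta_j]$. From (7) and (10),

$$
0>\bigl(1+\theta(\beta_i)\xi_i\bigr)^2q_k(\beta_i)+\frac\alpha{b_i}-\frac1{u_i}\ \ge\ 2\Gamma(\beta_i)\xi_i+\alpha\Bigl(\frac1{b_i}-\frac1{\beta_i}\Bigr).
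$$

The last bracket has the sign of $\beta_i-\bar b$. Therefore

$$
2\xi_i<-\frac{\alpha}{\Gamma(\beta_i)}\Bigl(\frac1{b_i}-\frac1{\beta_i}\Bigr)\le-\frac{\alpha}{\Gamma(\bar b)}\Bigl(\frac1{b_i}-\frac1{\beta_i}\Bigr).
$$

Convexity gives $\sum1/\beta_i\le\sum1/b_i$. Summing over $i$, we obtain a contradiction to (9). □

**Lemma 6.** *Every reduced pool $P$ of three assets satisfies $D(P)\ge0$. If $b_i\le2b_j$ for all $i,j\in P$, then $D(P)\ge\bar e^{\,2}g_4(\bar b)$.*

**Proof:** The first claim follows from Lemmas 4 and 5. For the second we may thus assume $g_4(\bar b)>0$, that is,

$$
\eta:=1-\alpha(3-1/\bar b)>0 .
$$

Put

$$
h(\beta):=(3\beta-1)^2g_4(\beta)=\frac{3\beta-1}{(4\beta-1)^2}\bigl(1-\alpha(3-1/\beta)\bigr)^+ .
$$

From $(4\bar b-1)^2\ge4\bar b(3\bar b-1)$ and $\bar b>1/2$ we get

$$
h(\bar b)\le\frac\eta{4\bar b},\qquad\eta\le1-\alpha=\frac{4\delta}{1+2\delta}\le\frac34 . \tag{11}
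$$

*Case 1: $u_i\le\delta/2$ for some $i$.* By (3) and (11),

$$
\bar e^{\,2}g_4(\bar b)=\frac{z(P)^2h(\bar b)}9\le\frac{z(P-i)^2}{24}.
$$

Lemma 1 gives $a_i^2/u_i\le u_i\,z(P-i)^2$. The claim now follows from (7) and the second part of Lemma 4.

*Case 2: $u_i>\delta/2$ for all $i$.* Inserting Lemma 4 and (10) into (7) gives, for every $i$,

$$
\frac{D(P)-\bar e^{\,2}g_4(\bar b)}{a_i^2}\ \ge\ \Gamma_{0,i}+2\Gamma_1(\beta_i)\,\xi_i+\Gamma_2(\beta_i)\,\xi_i^2, \tag{12}
$$

where

$$
\begin{aligned}
\Gamma_{0,i}&:=\alpha\Bigl(\frac1{b_i}-\frac1{\beta_i}\Bigr)+h(\beta_i)-h(\bar b),\\
\Gamma_1&:=\theta\,(q_3+h)-h(\bar b),\qquad
\Gamma_2:=\theta^2(q_3+h)-h(\bar b).
\end{aligned}
$$

The assumption on the installments implies $\beta_i/2\le b_i\le2\beta_i$. As $b_i+2\beta_i=3\bar b$, all $\beta_i$ lie in $I:=(1/2,\,6\bar b/5]$. For $\beta\in I$ write

$$
u=2\beta-1,\qquad\nu:=u/\beta\in(0,2),\qquad\varphi:=uq_3=1-\alpha\nu .
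$$

On $I$ we have $\nu\le2-5/(6\bar b)\le3-1/\bar b$, and so $\varphi\ge\eta>0$. We treat the three coefficients of (12) in turn.

*(a) $\Gamma_2(\beta_i)\ge0$.* At $\beta=\beta_i$,

$$
\theta^2q_3=\frac{9\nu\varphi}{4\beta(1+\nu)^2}\ge\frac1{4\bar b}\cdot\frac{15\,\nu\varphi}{2(1+\nu)^2}.
$$

By (11) it suffices to show that the last fraction is at least $\eta$. If $\nu\ge1/5$, this follows from $\nu/(1+\nu)^2\ge5/36$ and $\varphi\ge\eta$. If $\nu<1/5$, then $\varphi\ge4/5$, and the fraction is at least

$$
4\nu=\frac{8u_i}{1+u_i}>\frac{8\delta}{2+\delta}\ge\eta .
$$

*(b) $\Gamma_1$ is nonincreasing on $I$, and positive at $\bar b$ and at every $\beta_i$.* We have

$$
\frac23\,\theta\,(q_3+h)=\frac{\min\{\varphi,\alpha\}}{3\beta-1}+(\varphi-\alpha)^+\Bigl(\frac1{3\beta-1}+\frac{2\beta-1}{(4\beta-1)^2}\Bigr).
$$

The function $\varphi$ is positive and decreasing. The last bracket has derivative at most $-3/(3\beta-1)^2+2/(4\beta-1)^2<0$. This proves monotonicity. Moreover, $0<\theta<1$ and $q_3>0$ give $\Gamma_1(\beta_i)>\Gamma_2(\beta_i)\ge0$. Positivity at $\bar b$ follows from $\bar b\le\max_i\beta_i$.

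*(c) There is a number $\sigma\ge0$ such that $\Gamma_{0,i}\ge\sigma(\beta_i-\bar b)$ for all $i$.* Put

$$
f(\beta):=\frac{3\beta-1}{(4\beta-1)^2},\qquad\psi(\beta):=\Bigl(\frac{3\beta-1}{4\beta-1}\Bigr)^2 .
$$

Then $h(\beta)\ge f(\beta)-\alpha\psi(\beta)/\beta$, with equality at $\bar b$. For $\beta\ge1/2$,

$$
f''=\frac{48(2\beta-1)}{(4\beta-1)^4}\ge0,\qquad\psi''=\frac{18-48\beta}{(4\beta-1)^4}<0,\qquad0\le\beta\psi'=\frac{2\beta(3\beta-1)}{(4\beta-1)^3}\le1 .
$$

In particular $\mu:=1+\psi(\bar b)-\bar b\,\psi'(\bar b)$ lies in $[0,2]$. Let $y=\beta_i-\bar b$, so that $b_i=\bar b-2y$. Replacing $f$ and $\psi$ by their tangents at $\bar b$, we get

$$
\begin{aligned}
\Gamma_{0,i}&\ge f'(\bar b)\,y+\alpha\Bigl(\frac1{b_i}-\frac1{\bar b}\Bigr)-\alpha\mu\Bigl(\frac1{\beta_i}-\frac1{\bar b}\Bigr)\\
&=\Bigl(f'(\bar b)+\frac{\alpha(2+\mu)}{\bar b^2}\Bigr)y+\frac{\alpha y^2}{\bar b^2}\Bigl(\frac4{b_i}-\frac\mu{\beta_i}\Bigr).
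\end{aligned}
$$

The last term is nonnegative because $b_i\le2\beta_i$. Let $\sigma$ be the coefficient of $y$. With $\zeta=1/(4\bar b-1)\in(0,1)$, the inequality between arithmetic and geometric mean gives

$$
-\bar b^2f'(\bar b)=\frac{(1+\zeta)^2(3-2\zeta)}{16}\le\frac{(5/3)^3}{16}<\frac12\le2\alpha .
$$

Hence $\sigma\ge0$, which proves (c).

Finally, suppose that the left-hand side of (12) is negative. By (a), (b) and (c),

$$
2\xi_i<-\frac{\sigma(\beta_i-\bar b)}{\Gamma_1(\beta_i)}\le-\frac{\sigma(\beta_i-\bar b)}{\Gamma_1(\bar b)}\qquad\text{for every } i .
$$

The right-hand sides sum to zero, in contradiction to (9). □

**Theorem 7.** *Let $0<\lambda<1$ and let all assets of $S$ satisfy $c_i\le1$ and $d_i\le\lambda$. In the continuous version,* ABS-Inst *returns a feasible schedule of value at least $\rho(\lambda)L(S)$. For a suitable pool of four identical assets, no feasible schedule has a larger value.*

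**Proof:** The second statement follows from (4) with $d=\lambda$ and a minimizing $c$. In the first we may assume $c(S)>1$.

The assets discarded in Step 1 vanish from $t(S)$ on, so the remaining assets meet the loan at $t(S)$. Since $w_i(t)/(1-t)$ is strictly decreasing while positive, they exceed the loan at all earlier times. Thus Step 1 changes neither $t(S)$ nor $L(S)$.

The duration of a block lies between those of its members. Its principal equals the sum of theirs up to $t(S)$, and is at most that sum afterwards. Hence the blocks form a reduced pool. Every block starts by time $t(S)$, and from then on all assets fit together. Passing from the blocks back to their members therefore preserves feasibility, and it adds the same nonnegative amount to the value and to $L$. It suffices to prove the guarantee for the blocks.

Let $P$ be a reduced pool of $k\ge4$ assets. Let $j$ have the smallest installment and let $i\ne j$. Any two further assets $l,l'$ satisfy $1<c_l+c_{l'}\le\lambda(b_l+b_{l'})$. Consequently

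$$
u_j=b(P-j)-1>b_i+(k-4)b_j+2(1-\lambda)b_j .
$$

If $k\ge5$, or if $b_i\ge2b_j$ for some $i$, then (6) gives $u_j>(4-2\lambda)b_j\ge b_j/\alpha$. By Lemma 1, appending $j$ to an order of $P-j$ then gains at least $\rho$ times the increase of $L$.

This accounts for every block after the fourth. It remains to show $D(P)\ge0$ for the pool $P$ of the first (at most) four blocks. For two or three blocks this is contained in Lemmas 4 and 6. For four blocks with $b_i\ge2b_j$ for some $i$, the preceding paragraph gives $D(P)\ge D(P-j)\ge0$. Otherwise the second part of Lemma 6 applies to every $P-i$, and Lemma 5 with $k=4$ completes the proof. □

### 3.3. Returning to the settlement dates

To use ABS-Inst for (ABS), we return to the original units and round each starting time up to a multiple of $r$. An asset whose starting time becomes $n$ is omitted. The solution is feasible, since at each $t_j$ it holds exactly the assets which the continuous schedule has started. Let $v^I$ be its value.

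**Theorem 8.** *For every instance of (ABS) satisfying* (2), *with $0<\lambda<1$ and $0<\kappa\le1$,*

$$
v^I\ge\Bigl(\rho(\lambda)-2\kappa\bigl(3+\ln(1/\kappa)\bigr)\Bigr)v^{LP}.
$$

**Proof:** If all assets fit at time $0$, then $v^I=v^{LP}$. Assume that they do not.

The objective value of a fractional solution equals

$$
\sum_{t=0}^{n}\ \sum_{i\in S}W_i(t)\sum_{j:\,t_j\le t}x_{ij}.
$$

The term for time $t$ is at most $\sum_iW_i(t)$. It is also at most $C(1-t/n)$, by the constraint at the last settlement date up to $t$ and the monotonicity of $W_i(t)/(1-t/n)$. The minimum of these two bounds is nonincreasing in $t$, so comparison with the integral yields

$$
v^{LP}\le C+\frac{Cn}2L(S). \tag{13}
$$

Put $\tau=n\,t(S)$, and let $N>\tau$ be the smallest duration of an asset retained in Step 1. Filling the loan fractionally with these assets at time $0$ shows that $v^{LP}\ge CN/2$.

An asset with starting time $s_i\le\tau$ earns at least $\int_{s_i}^\infty W_i(t+r)\,dt$ after rounding. The total loss caused by rounding is therefore at most

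$$
\sum_i\int_{s_i}^\infty\bigl(W_i(t)-W_i(t+r)\bigr)\,dt .
$$

The times $t\ge\tau$ contribute $\sum_i\int_\tau^{\tau+r}W_i\le rC$. For $t<\tau$ we have

$$
W_i(t)-W_i(t+r)\le W_i(t)\min\{1,\,r/(N-t)\},
$$

and the assets already started have total principal at most $C$. Since $N\ge r$, these times contribute at most $rC(1+\ln(N/r))$. With Theorem 7, (13) and $r\ge1$ we obtain

$$
v^I\ge\rho\,v^{LP}-rC\Bigl(3+\ln\frac Nr\Bigr)\ge\Bigl(\rho-\frac{2r}N\Bigl(3+\ln\frac Nr\Bigr)\Bigr)v^{LP}.
$$

The function $s(3-\ln s)$ is increasing on $(0,1]$, and $r/N\le\kappa$. □

The following example shows that no algorithm can guarantee a fraction of $v^{LP}$ larger than $\rho(\lambda)$, however small $\kappa$ is.

**Example.** Let $c$ attain the minimum in (1). Fix $r$ and $C$, and take four assets with

$$
C_i=cC,\qquad n_i=\lfloor\lambda n\rfloor .
$$

Condition (2) holds for all large $n$. Put $d=n_i/n$. For $j\ge2$, the $j$-th asset to be selected cannot start before time $n_i(1-y_j)$. Each profit exceeds the corresponding integral by at most $C$, so

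$$
v\le\frac{Cn}2V_4(c,d)+4C .
$$

The relaxation can hold, at date $t_j$, the fraction

$$
\min\Bigl\{1,\ \frac{C(1-t_j/n)}{4W_1(t_j)}\Bigr\}
$$

of each asset, read as $1$ when $W_1(t_j)=0$. This is feasible because the fraction is nondecreasing in $j$. By convergence of Riemann sums, its value divided by $Cn/2$ tends to $L_4(c,\lambda)$. Hence

$$
\limsup_{n\to\infty}\frac v{v^{LP}}\le R_4(c,\lambda)=\rho(\lambda).
$$

Together with Theorem 8, this gives our main result.

**Corollary 9.** *For $0<\lambda<1$ and $0<\kappa\le1$, the worst ratio $v/v^{LP}$ over the instances satisfying* (2) *obeys*

$$
\rho(\lambda)-2\kappa\bigl(3+\ln(1/\kappa)\bigr)\ \le\ \gamma(\lambda,\kappa)\ \le\ \rho(\lambda).
$$

*In particular, $\lim_{\kappa\to0}\gamma(\lambda,\kappa)=\rho(\lambda)$.*

## 4. Numerical values and comparison with earlier heuristics

For $\lambda=0$ the quotient in (1) equals $(c^2+61/144)/(2c-1/4)$. Its minimum is the positive root of $\rho^2-\rho/4-61/144$, namely

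$$
\rho(0)=\frac{3+\sqrt{253}}{24}=0.7877\ldots
$$

At the other end put $\varepsilon=1-\lambda$ and $\zeta=c-\lambda/2\ge\varepsilon/2$. Uniformly in $c$, the quotient is $1/2+\zeta+\varepsilon^2/(8\zeta^2)+O(\varepsilon)$. Minimizing over $\zeta$ gives

$$
\rho(\lambda)=\frac12+\frac32\Bigl(\frac{1-\lambda}2\Bigr)^{2/3}+O(1-\lambda)\qquad(\lambda\to1).
$$

Thus a small margin between the durations of the assets and of the loan already has a marked effect, as Table 1 illustrates. The table is not used in any proof.

*Table 1.* Rounded values of $\rho(\lambda)$ and of the size of the four extremal assets.

| $\lambda$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| $\rho(\lambda)$ | 0.788 | 0.764 | 0.731 | 0.678 | 0.618 | 0.534 |
| $C_i/C$ | 0.79 | 0.75 | 0.70 | 0.64 | 0.59 | 0.52 |

Frequent settlement alone does not lift the following three heuristics of [6] to this level. ABS-Greedy adds, at each date, every asset that fits, in decreasing order of duration. ABS-Knap solves a knapsack problem at each date. ABS-Comb uses the knapsack rule at $t_0$ and the greedy rule afterwards.

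**Example.** Let $r=1$ and $n=N^2$. Take one asset with $C_1=C/2$ and $n_1=2N+2$, and three assets with $C_i=C$ and $n_i=N$. No two assets fit together at time $0$. Asset 1 has both the longest duration and the largest profit, so all three heuristics begin with it. They then add the other assets as soon as these fit.

Put $y=1-t/N$ and let $N\to\infty$. Relative to the loan, asset 1 has principal $(1+y)/4$ and each other asset has principal $y$. The other assets therefore start at $y=3/5$, $1/3$ and $3/13$. In units of $CN/2$, the value of the heuristics tends to

$$
1+\frac9{25}+\frac19+\frac9{169}.
$$

As in the previous example, the relaxation can hold the same fraction of every asset and keep the loan full until $y=3/13$. Its value tends to

$$
\frac{20}{13}+\frac{64}{169}+\frac{27}{169}=\frac{27}{13}.
$$

The limiting ratio is below $0.734$. By Theorem 8, ABS-Inst reaches at least $\rho(0)-o(1)$ on the same instances.

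## 5. Conclusion and future research

For Italian amortization, with assets no larger than the loan and durations at most a fraction $\lambda<1$ of its duration, the fraction of the LP value that can be guaranteed tends to exactly $\rho(\lambda)$ as settlement becomes frequent. The proof also explains the number four. In a reduced pool of five or more assets, the one with the smallest installment can be appended without reducing the surplus. For identical assets, on the other hand, the third and fourth copies never improve the ratio.

The error term of Theorem 8 has not been optimized. The bound exceeds $1/2$ only for $\kappa$ up to about $0.02$, so it does not cover the yearly settlement used in the experiments of [6]. The exact value of $\gamma(\lambda,\kappa)$ for a fixed $\kappa<1$ remains open. It would also be interesting to find the corresponding function when every asset is at most a prescribed fraction of the loan, and to see whether identical assets remain extremal under French amortization.
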